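# The Complexity of Randomized Newton–Type Methods for Semidefinite Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many linear systems are needed to solve a strongly monotone affine variational inequality, with linear part $M$ and condition number $\kappa$, over the positive semidefinite matrices of order $N$. A method may access $M$ only through Newton systems $(I-P(I-M))x=r$, or the same systems with $M^T$, where $P$ is any firmly nonexpansive linear map of its choice. The answers are exact, all other computation is free, and the method may be randomized. We prove that $\Omega(\min\{\kappa/\log\kappa,\ \sqrt N/\log^2N\})$ systems are needed in the worst case, even for relative error $1/2$. At this accuracy and up to logarithmic factors, no such method improves on the better of the extragradient method and the short-step interior point method.

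**Key Words.** Variational inequalities, Newton method, semidefinite cone, randomized algorithms, lower complexity bounds.

**Abbreviated Title:** Complexity of Newton–type Methods

## 1. Introduction

Let $\mathbb S^N$ be the space of real symmetric $N\times N$ matrices with the trace inner product, and let $S$ be the cone of positive semidefinite matrices. For an affine mapping $F(x)=Mx+q$ of $\mathbb S^N$ into itself, the problem $VI(S,F)$ asks for $x^*\in S$ with
$$\langle F(x^*),y-x^*\rangle\ge 0\quad\text{for all }y\in S .$$

Josephy's Newton method [4] solves an affine variational inequality at every step. Han and Sun [3] replaced this subproblem, for a class of convex sets that need not be polyhedral, by one linear system
$$\big(I-P(I-M)\big)x=r, \tag{1.1}$$
where $P$ is a generalized Jacobian of the projection onto the set. The resulting iteration is fast near a regular solution. Elsewhere their hybrid methods fall back on descent or projection steps. This leaves a basic question: how many systems (1.1) is one of Josephy's subproblems worth?

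For the semidefinite cone there are two classical upper bounds. Up to logarithms, the extragradient method [6, 14] needs $O(\kappa)$ steps, where $\kappa$ is the condition number, and interior point methods [5, 10] need $O(\sqrt N)$ linear systems.

The published lower bounds that we know are of two kinds. The first kind concerns particular families of interior point methods for linear programs with $n$ inequalities. Todd and Ye [13] obtained $\Omega(n^{1/3})$ iterations for long-step methods, Mut and Terlaky [8] obtained $n^{1/2-\epsilon}$ for a predictor–corrector method, and Allamigeon et al. [1] showed that log-barrier methods are not strongly polynomial. These results do not constrain a method that ignores the central path, and special structure does allow fewer iterations [16]. The second kind concerns methods that use only products with $M$ and $M^T$. It goes back to Nemirovsky [9], and sharp bounds for randomized methods were recently proved by Dereziński, Epperly and Meyer [2] and by Shamir [11]. Their hard problems are linear equations, which one Newton step solves.

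In this paper we allow arbitrary randomized methods built from systems (1.1), with any firmly nonexpansive $P$ and with either $M$ or $M^T$. We show that, for large $\kappa$ and $N$, the worst-case number of systems needed for relative error $1/2$ lies between
$$c\min\Big\{\frac{\kappa}{\log\kappa},\frac{\sqrt N}{\log^2N}\Big\}\quad\text{and}\quad C\min\big\{\kappa,\sqrt N\log (N\kappa)\big\}. \tag{1.2}$$

The hard problem contains a chain of hidden rank-two matrices. The chain passes from $vv^T-ww^T$ to $vv^T+ww^T$. The cone makes this transition almost without loss, but a linear map chosen without knowledge of $v$ and $w$ cannot make it. As a result, a Newton system is worth only logarithmically many products with $M$, and each product advances one link along the chain. Hiding a chain by a random rotation is a familiar device [17], and likelihood ratios were used against adaptive products in [12]. The difficulty here is that the hidden matrices have low rank, so their distribution is far from rotation invariant in $\mathbb S^N$.

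Section 2 defines the methods and gives the upper bound. Section 3 constructs the hard problem. Sections 4 and 5 show that its chain stays hidden, and Section 6 proves the lower bound.

We write $\|\cdot\|$ for the Euclidean norm of a vector or an element of $\mathbb S^N$, and for the operator norm of a linear map. The Frobenius norm of a linear map is $\|\cdot\|_F$, the spectral norm of an element of $\mathbb S^N$ is $\|\cdot\|_2$, and $\Pi_X$ is the projection onto $X$. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2. Newton–type methods

Let $\mathcal P(N,\kappa)$ be the class of problems $VI(S,F)$ with
$$\|M\|\le4,\qquad \langle x,Mx\rangle\ge \frac4\kappa\|x\|^2\quad\text{for all }x\in\mathbb S^N .$$
Each has a unique solution $x^*$. Call a linear map $P$ *admissible* if it is firmly nonexpansive, that is, $\|Ps\|^2\le\langle Ps,s\rangle$ for all $s$. Then (1.1) is nonsingular, because $x=P(I-M)x$ implies $\langle x,Mx\rangle\le0$. We call (1.1), and the same system with $M^T$, a *Newton system*.

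### General Newton–type method

Step 0. Given $N$, $\kappa$ and $q$.

Step 1. Choose an admissible $P$, a vector $r$, and one of $M$, $M^T$. Receive the exact solution $x$ of the Newton system, together with $Mx$ or $M^Tx$, respectively.

Step 2. Return to Step 1, or stop and output a point $\hat x\in\mathbb S^N$.

All choices are arbitrary measurable functions of the earlier information and of independent random variables.

**Remark 2.1.** The choice $P=0$ gives a product with $M$ or $M^T$. Generalized Jacobians of $\Pi_S$ are symmetric with eigenvalues in $[0,1]$, so they are admissible. The normal map equation $(MP+I-P)s=r$ of [3, Section 4] is solved by $s=r+(I-M)x$, where $x$ solves (1.1) with right-hand side $Pr$. For any monotone linear map $H$, the system $(M+H)x=r$ is (1.1) with $P=(I+H)^{-1}$ and right-hand side $Pr$. This covers barrier, smoothing and splitting steps of that form. Finally, the number 4 is only a normalization: multiplying $M$ by $t>0$ amounts to replacing $P$ by the admissible map $t(I-P+tP)^{-1}P$.

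The following bound is classical in substance [5, 10, 14]. We include the argument in order to cover the initialization.

**Theorem 2.1** *Let $0<\varepsilon\le1/2$. A deterministic Newton–type method finds $\hat x$ with $\|\hat x-x^*\|\le\varepsilon\|x^*\|$ for every problem in $\mathcal P(N,\kappa)$ after at most $C\min\{\kappa\log(1/\varepsilon),\sqrt N\log(N\kappa/\varepsilon)\}$ Newton systems.*

**Proof.** The extragradient method with step $1/8$ uses two products per iteration and multiplies the distance to $x^*$ by at most $1-c/\kappa$ [14]. Starting at $0$ gives the first bound.

For $x\succ0$, $\nu>0$ and $p\in\mathbb S^N$, put $\varphi=\|\nu^{-1}x^{1/2}(Mx+p)x^{1/2}-I\|$. Let $s$ solve the Newton system
$$Ms+\nu x^{-1}sx^{-1}=\nu x^{-1}-Mx-p,$$
and put $D=x^{-1/2}sx^{-1/2}$. Monotonicity gives $\|D\|\le\varphi$. If $\varphi<1$, then $x+s\succ0$ and the new value of $\varphi$ is $\|D^2\|\le\varphi^2$. Hence we can change $\nu$ by a factor $1\pm c/\sqrt N$ per system and keep $\varphi\le1/4$. At such a point $Mx+p\succ0$ and $\langle x,Mx+p\rangle\le2N\nu$. So $x$ is within $\sqrt{N\nu\kappa/2}$ of the solution of the problem with constant term $p$.

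Let $b=\|\Pi_S(-q)\|$. If $b=0$, then $x^*=0$. Otherwise $Mx^*+q\in S$ gives $\|x^*\|\ge b/4$. Start with
$$x^0=\tfrac12\big((q^2+4b^2I)^{1/2}-q\big),\qquad \nu=b^2,\qquad p=q+x^0-Mx^0 .$$
Here $\varphi=0$ and $\|x^0\|\le2\sqrt N b$. Increase $\nu$ to $CN^2\kappa b^2$. Then $\|x\|\le\|x^0\|+\sqrt{2N\nu\kappa}$, so replacing $p$ by $q$ changes $\varphi$ by at most $\|x\|\|p-q\|/\nu\le1/4$. Take one Newton step, and then decrease $\nu$ to $\varepsilon^2b^2/(8N\kappa)$. $\square$

## 3. A random variational inequality

Fix a large integer $n\le N$. All symbols $o(\cdot)$ refer to $n\to\infty$ and are uniform over the methods considered. Let $E$ be the space of traceless matrices supported on the leading $n\times n$ block, and let $d=\dim E\le n^2$. Put
$$T=\lfloor c_0\sqrt n/\log n\rfloor,\qquad \mu=\frac1{10T},\qquad \rho=1-\mu,\qquad m=\lceil\gamma d\rceil,\qquad\delta=n^{-C_0}.$$
The small absolute constants $\gamma,c_0$ are fixed in Section 5, and the large one $C_0$ in Section 6.

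For $t=1,\dots,T$, let $v_t,w_t$ be independent uniform unit vectors in $\mathbb R^n$, and define
$$y_t=\frac{v_tv_t^T+w_tw_t^T-2I_n/n}{\sqrt2},\qquad z_t=\frac{v_tv_t^T-w_tw_t^T}{\sqrt2}. \tag{3.1}$$
Obtain $\hat y_t,\hat z_t$ by adding independent standard Gaussian vectors of $E$, multiplied by $n^{-4}$. We call these data *stage $t$*. Let $\bar z_1,\bar y_1,\dots,\bar z_T,\bar y_T$ be the Gram–Schmidt orthonormalization of $\hat z_1,\hat y_1,\dots,\hat z_T,\hat y_T$, in this order.

On $\mathbb R^d=\mathbb R^m\times\mathbb R^m\times\mathbb R^{d-2m}$, define $J(\xi_1,\xi_2,\xi_3)=(0,\xi_1,0)$. Fix $2T$ distinct coordinate vectors $e_t,e'_t$, called *anchors*, as follows. For $t<T$, the vector $e_t$ lies in the first factor and $e'_{t+1}=Je_t$. The vectors $e_1'$ and $e_T$ lie in the third factor.

Let $O:\mathbb R^d\to E$ be uniformly distributed among the isometries with $Oe_t=\bar y_t$ and $Oe'_t=\bar z_t$ for all $t$. Put $Q=OJO^T$. Then
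$$Q\bar y_t=\bar z_{t+1}\ \ (t<T),\qquad Q\bar y_T=Q\bar z_t=0,\qquad 2\langle x,Qx\rangle\le\|x\|^2 . \tag{3.2}$$
Let $\Xi:E\to E$ be independent of all this, with independent standard Gaussian entries. Extend $Q$ and $\Xi$ by zero on $E^\perp$. The random problem is
$$M=I-2\rho Q-\delta\Xi,\qquad q=-v_1v_1^T . \tag{3.3}$$
The term $\delta\Xi$ serves only to deal with exact answers in Section 6.

**Lemma 3.1** *With probability $1-o(1)$ the following hold.*

*(a) $\sum_t(\|\hat y_t-\bar y_t\|^2+\|\hat z_t-\bar z_t\|^2)=o(1/n)$, and the same is true for $y_t,z_t$ in place of $\hat y_t,\hat z_t$.*

*(b) $\delta\|\Xi\|_F\le n^{-2}$, and the problem (3.3) belongs to $\mathcal P(N,80T)$.*

*(c) $\|x^*-\bar x\|=o(\sqrt T)$, where $\bar x=\sum_t\rho^{t-1}(\bar y_t+\bar z_t)/\sqrt2$.*

**Proof.** Independent uniform unit vectors satisfy $\mathbb E(v^Tw)^4\le3/n^2$. Hence the Gram matrix of the $\hat z_t,\hat y_t$ has expected squared Frobenius distance $O(T^2/n^2)=O(1/(n\log^2n))$ from the identity. Near the identity, the Cholesky factor is Lipschitz in the Frobenius norm with an absolute constant. Markov's inequality gives (a). Part (b) follows from (3.2) when $C_0\ge5$.

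For (c), let
$$x^\circ=\sum_{t\ge1}\rho^{t-1}v_tv_t^T,\qquad s^\circ=\sum_{t\ge2}\rho^{t-1}w_tw_t^T .$$
Both lie in $S$. We have $\Pi_Ex^\circ=\sum_t\rho^{t-1}(y_t+z_t)/\sqrt2$ and $\|x^\circ-\Pi_Ex^\circ\|\le T/\sqrt n$. By (a), (b) and (3.2),
$$\|x^\circ-\bar x\|=o(1),\qquad \|F(x^\circ)-s^\circ\|=o(\sqrt{T/n}).$$
Also $\mathbb E\langle x^\circ,s^\circ\rangle\le T^2/n=o(1)$. Since $x^*$ and $F(x^*)$ are orthogonal elements of $S$,
$$\frac\mu2\|x^\circ-x^*\|^2\le\langle x^\circ-x^*,F(x^\circ)-F(x^*)\rangle\le\langle x^\circ,s^\circ\rangle+\|F(x^\circ)-s^\circ\|\,\|x^\circ-x^*\| .$$
As $1/\mu=10T=o(\sqrt n)$, this proves (c). $\square$

## 4. Observing one hidden stage

We use the following standard facts; see [7, 15].

- If $h$ is uniform on the unit sphere of a $j$-dimensional space, then $\mathbb Ee^{\langle h,s\rangle}\le e^{\|s\|^2/(2j)}$.
- An $O(1)$-Lipschitz function of one or two independent such vectors, or of a uniform orthonormal pair, deviates from its mean by more than $t$ with probability at most $2e^{-cjt^2}$.
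- The unit sphere of a $j$-dimensional space has a $\frac12$-net of size at most $5^j$ and a $\frac14$-net of size at most $9^j$.
- If $\xi$ is a centered Gaussian vector with covariance $\Sigma\preceq2I$, and $A$ is a symmetric matrix of Euclidean norm one, then $\Pr(|\xi^TA\xi-\langle A,\Sigma\rangle|>t)\le2e^{-ct}$ for $t\ge1$.

Consider one stage and drop its index. Regard $\theta=(y,z)$ and $\hat\theta=(\hat y,\hat z)$ as linear maps from $\mathbb R^2$ to $E$. A possibly randomized observer builds orthonormal vectors $h_1,h_2,\dots\in E$ and learns the values $a_i=\hat\theta^Th_i\in\mathbb R^2$.

### Observation game

Step 0. The observer is told $G=\hat\theta^T\hat\theta$.

Step $i$. The observer does one of the following.

- *Measurement.* It chooses a unit vector $h_i\perp h_1,\dots,h_{i-1}$ and is told $a_i$.
- *Sample.* It chooses an attainable $a_i$ and receives $h_i$, uniform among the unit vectors orthogonal to $h_1,\dots,h_{i-1}$ with $\hat\theta^Th_i=a_i$.
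- *Stop.* It names a linear map $D:E\to E$ with $\|D\|\le1$.

The observer has *budget $\beta$* if it always keeps $\sum_{\rm samples}\|a_i\|^2\le\beta/n$. The next lemma says that measurements capture only a small fraction of what the samples are allowed to reveal.

**Lemma 4.1** *For every $\lambda\in(0,1)$ there are $\beta,c_1\in(0,1)$ with the following property for all large $n$. If an observer with budget $\beta$ makes at most $k=\lfloor c_1\sqrt n/\log n\rfloor$ steps, then with probability at least $1-n^{-10}$,*
$$\sum_{\rm measurements}\|a_i\|^2\le\frac{\lambda\beta}n\qquad\text{and}\qquad|\langle y,Dz\rangle|\le\lambda . \tag{4.1}$$

**Proof.** We may assume that the observer is deterministic and stops as soon as the first inequality fails. Let $\mathcal G$ be the event
$$\|\hat\theta-\theta\|_F\le n^{-2},\qquad (v^Tw)^2\le30\log n/n .$$
Its complement has probability $O(n^{-15})$.

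*The density of the record.* Put $d_i=d-i+1$ and $G_i=G-\sum_{j<i}a_ja_j^T$. Suppose for a moment that $\hat\theta$ is standard Gaussian. By induction, given the record, $\hat\theta$ is uniform on an orbit of the orthogonal maps that fix the $h_j$ obtained so far. Thus a sampled $h_i$ is uniform on the unit sphere orthogonal to its predecessors, and a measured $a_i$ has density
$$g_i(a)=\frac{d_i-2}{2\pi\sqrt{\det G_i}}\,\big(1-a^TG_i^{-1}a\big)_+^{(d_i-4)/2}.$$
Let $g_0$ be the density of $G$. For fixed $h=(h_1,h_2,\dots)$, the joint density of $(G,a_1,a_2,\dots)$ is $g_0(G)\prod_ig_i(a_i)$.

Now give $\hat\theta$ any other density, and let $p_h(G,a)$ be the resulting joint density for fixed $h$. The law of the record is multiplied by the orbit average of the likelihood ratio, which is $p_h/(g_0\prod_ig_i)$. Hence the record has density
$$p_h(G,a)\Big/\prod_{\rm samples}g_i(a_i) \tag{4.2}$$
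with respect to Lebesgue measure for $G$ and the measured $a_i$, and uniform measure for the sampled $h_i$.

We apply (4.2) to the law of $\hat\theta$ given $(v,w)$, restricted to $\mathcal G$. The $a_i$ are Gaussian with variance $n^{-8}$ in each coordinate. Given them, $G$ contains as an independent summand $n^{-8}$ times a central $2\times2$ Wishart matrix with four degrees of freedom, whose density is bounded. Therefore $p_h\le n^{Ck}$.

On $\mathcal G$ we have
$$\sum_i\|a_i-\theta^Th_i\|^2\le n^{-4}, \tag{4.3}$$
and $\|G_i-I\|\le C\log n/n$ at every sample. By the budget and (4.3),
$$\prod_{\rm samples}g_i(a_i)^{-1}\le n^C\exp\Big(\frac d2\sum_{\rm samples}\|a_i\|^2\Big)\le n^{C}\Lambda, \tag{4.4}$$
where
$$\Lambda=\exp\sum_{\rm samples}\Big(d\langle h_i,\theta a_i\rangle-\frac d2\|a_i\|^2\Big).$$

Define a *blind game* in which the record is independent of $(v,w)$. In it, $G$ is uniform on $\{\|G-I\|\le1/2\}$, each measured $a_i$ is uniform on the disc of radius 2, and each sampled $h_i$ is uniform orthogonal to its predecessors. Write $\mathbb E_0$ for expectation in this game, and $\mathcal C$ for the event (4.3). We have shown that, for every event $\mathcal E$ depending on $\theta$ and the record,
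$$\Pr(\mathcal E\cap\mathcal G)\le n^{Ck}\,\mathbb E_0[\Lambda\,1_{\mathcal E\cap\mathcal C}] . \tag{4.5}$$

*Estimates in the blind game.* We have $\|\theta\|^2\le1+(v^Tw)^2$. Applying the bound on $\mathbb Ee^{\langle h,s\rangle}$ to the successive samples gives
$$\mathbb E_0[\Lambda\mid v,w]\le\exp\big(1+\beta n(v^Tw)^2\big),\qquad\mathbb E_0\Lambda^2\le e^{8\beta n}.$$
Take $\beta\le10^{-4}$. Then $\mathbb E_0\Lambda\le C$.

As a function of $(v,w)$, the weight $\Lambda$ is proportional to $\exp(nv^TB_+v+nw^TB_-w)$, where
$$B_\pm=\frac dn\sum_{\rm samples}\frac{a_{i1}\pm a_{i2}}{\sqrt2}\,h_i,\qquad\|B_\pm\|^2\le\beta n .$$
For a fixed unit vector $u\in\mathbb R^n$, the sum $u^TB_\pm u$ is a martingale with sub-Gaussian variance parameter at most $2\beta/n$. A $\frac14$-net shows that
$$\|B_\pm\|_2\le10\sqrt\beta \tag{4.6}$$
except with probability $4e^{-4n}$. By the Cauchy–Schwarz inequality, the exceptional event contributes at most $2e^{-n}$ to the expectation in (4.5).

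*The first inequality.* Fix a record satisfying (4.6), let $B=B_+$, and let $U$ be the span of the measured $h_i$. The essential point is that $U$ is orthogonal to both $I_n$ and $B$.

Choose $\zeta$ with $|\zeta|\le2\|B\|_2$ such that $\Sigma=((1+\zeta)I_n-2B)^{-1}$ has trace $n$. The eigenvalues of $\Sigma$ lie in $[1/2,2]$, and
$$\Sigma=\frac{I_n}{1+\zeta}+\frac{2B}{(1+\zeta)^2}+\frac{4B^2\Sigma}{(1+\zeta)^2}.$$
Hence $\|\Pi_U\Sigma\|\le C\|B\|_2\|B\|\le C\beta\sqrt n$. This is at most $\frac14\sqrt{\lambda\beta n}$ if $\beta\le c\lambda$. For a centered Gaussian vector $\xi$ with covariance $\Sigma$, a $\frac12$-net in $U$ then gives
$$\Pr\big(\|\Pi_U\xi\xi^T\|\ge\tfrac12\sqrt{\lambda\beta n}\big)\le2\cdot5^ke^{-c\sqrt{\lambda\beta n}} .$$

By the Berry–Esseen theorem, the event $n\le\|\xi\|^2\le n+C$ has probability at least $n^{-1/2}$ for a suitable $C$. Conditionally on this event, the density of $\xi/\|\xi\|$ is within a constant factor of the probability density proportional to $e^{nv^TBv}$. Under the latter density, therefore,
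$$\Pr\big(\|\Pi_Uvv^T\|\ge\tfrac12\sqrt{\lambda\beta/n}\big)\le C\sqrt n\,5^ke^{-c\sqrt{\lambda\beta n}} . \tag{4.7}$$
The same holds for $w$ and $B_-$.

Now $\|\Pi_U\theta\|_F^2=\|\Pi_Uvv^T\|^2+\|\Pi_Uww^T\|^2$. So on $\mathcal C$, failure of the first inequality in (4.1) implies the event in (4.7) for $v$ or for $w$. By (4.5) and $\mathbb E_0\Lambda\le C$, this failure has probability on $\mathcal G$ at most
$$n^{Ck}\big(e^{-c\sqrt{\lambda\beta n}}+e^{-n}\big).$$
This is smaller than $n^{-11}$ if $c_1$ is small enough in terms of $\lambda\beta$.

*The second inequality.* For fixed $D$, the function $\langle y,Dz\rangle$ is $O(1)$-Lipschitz in $(v,w)$. It has mean zero, because exchanging $v$ and $w$ changes its sign. So its absolute value exceeds $\lambda$ with probability at most $2e^{-c\lambda^2n}$ in the blind game. On $\mathcal C$ we have $\Lambda\le Ce^{\beta n}$. Thus (4.5) finishes the proof if $\beta\le c\lambda^2$. $\square$

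## 5. Replacing Newton systems by products

Put $\lambda=\gamma/100$, take $\beta$ and $c_1$ from Lemma 4.1, and set $c_0=c_1/6$. The constant $\gamma$ is fixed in the proof of Lemma 5.2, independently of these choices.

Let $L$ be the span of the anchors. Divide the anchors into *links*: link 1 is $\{e'_1\}$, link $t$ is $\{e_{t-1},e'_t\}$ for $2\le t\le T$, and link $T+1$ is $\{e_T\}$. Denote by $J_1,\dots,J_5$ the maps
$$J,\quad J^T,\quad J^TJ,\quad JJ^T,\quad I-J^TJ-JJ^T .$$
They span an algebra closed under transposition, and the span of each link is invariant under it.

We describe an explorer that knows $q$ and knows $O$ on an invariant subspace
$$K=W+\operatorname{span}(\text{links }1,\dots,\tau).$$
Write $H=OK$. Initially $W=\{0\}$ and $\tau=1$.

### One round of exploration

Step 1. The explorer chooses $r\in E$, possibly at random, and is told $\bar y_\tau=Oe_\tau$.

Step 2. Let $u$ be the normalized component of $r$ orthogonal to $H$ and $\bar y_\tau$. If that component is zero, the explorer takes any unit vector $u$ orthogonal to them. It is told $f=O^Tu$.

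Step 3. Add $J_1f,\dots,J_5f$ to $W$ and increase $\tau$ by one. The explorer is told $O$ on the new $K$.

After a round, $r\in H$, so the explorer knows $Qr$ and $Q^Tr$. By invariance of Haar measure, given the stages and the history, $O$ is always uniform among the isometries that have the prescribed values on $L$ and the values revealed so far.

For each $t\ge2$ we define *observer $t$*, which plays the game of Section 4 for stage $t$ while knowing all other stages. Write $\hat\theta_s=(\hat y_s,\hat z_s)$ and $p_s=O^T\hat\theta_s$, and let $L_t\subset L$ be the span of the columns of the $p_s$ with $s\ne t$.

The observer first measures along the vectors of the other stages. It then knows the whole Gram matrix, and hence all the $p_s$, including $p_t$. It also knows $O$ on $L_t$. By the order of the Gram–Schmidt process, $L_t$ contains the anchors of all stages before $t$.

The observer can now reproduce the exploration as long as $\tau<t$, including Steps 1 and 2 of the round that begins with $\tau=t-1$. Indeed, after subtracting components that it already knows, it has only two tasks.

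- To evaluate $O^T$ at a unit vector $h$, it measures along $h$. Given the result $a$, the vector $O^Th$ is uniform among the unit vectors $\xi$ orthogonal to the known subspace with $p_t^T\xi=a$. The observer can generate such a vector itself.
- To evaluate $O$ at a unit vector $\xi$, it takes a sample with $a=p_t^T\xi$.

The observer stops if a sample would exceed the budget $\beta$. Between rounds it knows $O$ on $W+L_t$, and so
$$\sum_i\|a_i\|^2=\|\Pi_{W+L_t}p_t\|_F^2 . \tag{5.1}$$
In $T/2$ rounds it makes at most $2T+5T/2$ steps.

**Lemma 5.1** *Suppose that the explorer makes at most $T/2$ rounds. With probability $1-o(1)$, initially and after every round,*
$$\|\Pi_W\Pi_L\|_F^2\le CT/n, \tag{5.2}$$
*no observer $t>\tau$ has been stopped by its budget, and the quantity (5.1) is at most $\beta/n$ for all $t>\tau$.*

**Proof.** We work on the event of Lemma 3.1(a), and on the event that all observers satisfy the first inequality in (4.1).

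We need one more event. Given the stages and the history, the component of $f$ orthogonal to $W+L$ has a uniform direction $f'$. Since $\dim(W+L)=O(T)$, concentration shows that, with probability $1-o(1)$, in all rounds
$$\langle J_if',J_jf'\rangle=d^{-1}\operatorname{tr}(J_i^TJ_j)+o(1). \tag{5.3}$$
The matrix of these normalized traces is diagonal, with diagonal entries at least $\gamma$.

Let $f_1,f_2,\dots$ be the vectors of Step 2; they are orthonormal. We prove the following two statements by induction on the rounds.

(i) $\sum_l\langle f_l,e\rangle^2\le2\lambda\beta/n$ for every anchor $e$.

(ii) The Gram matrix of $J_1f_l,\dots,J_5f_l$ is at least $\frac\gamma2I$ for every $l$.

First we draw their consequences. The spaces $\operatorname{span}\{J_1f_l,\dots,J_5f_l\}$ are mutually orthogonal, since $f_l$ is orthogonal to the preceding invariant space $W$. For an anchor $e$, the nonzero vectors $J_i^Te$ are the anchors in its link, each occurring once. Thus (i) and (ii) give
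$$\|\Pi_We\|^2\le\frac{8\lambda\beta}{\gamma n},$$
which implies (5.2). In particular $\|\Pi_W\Pi_L\|\le1/2$, so for every subspace $L'\subset L$,
$$\|\Pi_{W+L'}\xi\|^2\le2\|\Pi_W\xi\|^2+2\|\Pi_{L'}\xi\|^2 . \tag{5.4}$$
By Lemma 3.1(a), the columns of $p_t$ are within $o(n^{-1/2})$ of $e_t,e'_t$, and $\|\Pi_{L_t}p_t\|_F^2=o(1/n)$. Hence
$$\|\Pi_{W+L_t}p_t\|_F^2\le\frac{32\lambda\beta}{\gamma n}+o(1/n)\le\frac\beta n . \tag{5.5}$$

Now consider Step 2 of a new round. The vector $f$ is orthogonal to $W$ and to the anchors of all stages $t\le\tau$. Observer $t>\tau$ reproduces this step by a measurement with some result $a$; put $a=0$ if no measurement is needed. By (5.5),
$$\|p_t^Tf\|\le\|\Pi_{W+L_t}f\|\sqrt{\beta/n}+\|a\| . \tag{5.6}$$
In particular $\|p_t^Tf\|\le2/\sqrt n$ for all $t$. Therefore $\|\Pi_Lf\|^2\le CT/n$, and (5.4) gives
$$\|\Pi_{W+L}f\|^2\le CT/n . \tag{5.7}$$
Together with (5.3), this proves (ii) for the new vector.

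Insert (5.7) into (5.6) and sum the squares over all rounds so far. By (4.1) and $T^2/n=o(1)$,
$$\Big(\sum_l\|p_t^Tf_l\|^2\Big)^{1/2}\le\Big(\frac{CT^2}n\cdot\frac\beta n\Big)^{1/2}+\Big(\frac{\lambda\beta}n\Big)^{1/2}=(1+o(1))\Big(\frac{\lambda\beta}n\Big)^{1/2}.$$
Replacing the columns of $p_t$ by $e_t,e'_t$ costs $o(n^{-1/2})$, so (i) holds. Consequently (5.5) holds for the enlarged $W$. By (5.1), the samples required in Step 3 are within the budget of every remaining observer. $\square$

**Lemma 5.2** *Suppose that, between two rounds, the explorer chooses an admissible $P$ on $E$, a linear map $\Delta$ on $E$ with $\|\Delta\|\le\mu/2$, a vector $r\in E$ and $\eta\in(0,1)$. In $O(\log(n/\eta))$ further rounds it can compute the solution of*
$$x=r+P(2\rho Q+\Delta)x$$
*with error at most $\eta\|r\|$. The same is true with $Q^T$ in place of $Q$. With probability $1-o(1)$, all such computations completed in the first $T/2$ rounds succeed.*

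**Proof.** Freeze $W,K,H,\tau$ at the start of the computation. The explorer knows $A_0=2\rho Q\Pi_H+\Delta$. If $x=P(A_0x+s)$, then admissibility and (3.2) give
$$\frac\mu2\|\Pi_Hx\|^2+\Big(1-\frac\mu2\Big)\|\Pi_{H^\perp}x\|^2\le\langle x,s\rangle .$$
Hence $R=(I-PA_0)^{-1}P$ exists and $\|R\|\le2/\mu$. Moreover $R'=\Pi_{H^\perp}R\,\Pi_{H^\perp}$ satisfies $\|R'\|\le2$.

Let $Y$ and $Z$ be the intersections of $K^\perp$ with the first and second factors of $\mathbb R^d$. We claim that
$$|\langle O\xi,R'O\zeta\rangle|\le\tfrac14\quad\text{for all unit vectors }\xi\in Y,\ \zeta\in Z . \tag{5.8}$$

Condition on the stages and the history, so that $O$ is uniform on $(W+L)^\perp$. Since $W+L$ is invariant, the components of $\xi$ and $\zeta$ in $(W+L)^\perp$ remain in the first and second factors. They are thus orthogonal, and the conditional mean of the form in (5.8) is
$$\langle O\Pi_{W+L}\xi,\ R'O\Pi_{W+L}\zeta\rangle . \tag{5.9}$$
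By concentration and $\frac14$-nets, the form differs from its mean by at most $1/8$ in norm, except with probability $2\cdot9^{2m}e^{-cd}$. We fix $\gamma<1/4$ so small that this probability is exponentially small in $d$.

It remains to bound (5.9). By (5.2) and (5.4), we can write $\Pi_{W+L}\xi=\Pi_{K^\perp}\xi'$ and $\Pi_{W+L}\zeta=\Pi_{K^\perp}\zeta'$, where
$$\xi'\in\operatorname{span}\{e_s:\tau\le s<T\},\qquad\zeta'\in\operatorname{span}\{e'_t:t>\tau\}$$
have norms at most $1+o(1)$. By Lemma 3.1(a), the form (5.9) therefore has norm at most $o(1)$ plus the norm of the matrix
$$\big(\langle\hat y_s,R'\hat z_t\rangle\big)_{s\ge\tau,\ t>\tau}.$$

For $t>\tau$, consider a copy of observer $t$ that follows the exploration up to the present moment. It then measures along the span of the vectors $R'^T\hat y_s$, $s\ne t$, and names $D=R'/2$. It makes at most $6T$ steps, so Lemma 4.1 applies.

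The second inequality in (4.1) bounds the entry with $s=t$ by $2\lambda+o(1)$. The first inequality and the budget show that the projection of $\hat z_t$ onto the span just measured has squared norm at most $2\beta/n$. Hence $\sum_{s\ne t}\langle\hat y_s,R'\hat z_t\rangle^2\le C/n$. The off-diagonal part of the matrix thus has squared Frobenius norm $O(T/n)$, and the matrix has norm at most $2\lambda+o(1)<1/8$. This proves (5.8). A union bound covers the at most $T^2$ pairs of a computation and an observer.

Put $Q_\perp=Q\Pi_{H^\perp}$ and $x_0=(I-PA_0)^{-1}r$. Then $\|x_0\|\le C\|r\|/\mu$. The solution is $x=x_0+Rs$, where $s\in OZ$ satisfies
$$s=2\rho Q_\perp x_0+2\rho Q_\perp Rs .$$
By (5.8), the map $2\rho Q_\perp R$ has norm at most $1/2$ on $OZ$. Each term of its Neumann series costs one round, and $O(\log(n/\eta))$ terms suffice. For $Q^T$, exchange $Y$ and $Z$ and apply (5.8) to $R'^T$. $\square$

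## 6. A lower bound for randomized Newton–type methods

Lemma 5.2 supplies approximate solutions, whereas a Newton–type method receives exact ones. The term $\delta\Xi$ in (3.3) makes the difference undetectable.

**Lemma 6.1** *Let $C_0$ be a sufficiently large absolute constant. There is $c>0$ such that any Newton–type method using at most $cT/\log n$ Newton systems on the problem (3.3) can be simulated by an explorer in at most $T/2-1$ rounds. The joint law of the stages, $O$ and the output changes by $o(1)$ in total variation.*

**Proof.** In this proof the exponents in $n^{\pm C}$ do not depend on $C_0$. Write $A=2\rho Q$ and $\hat A=A+\delta\Xi=I-M$. Answering (1.1) means finding $s$ with
$$s=\hat Ax,\qquad x=r+Ps . \tag{6.1}$$
Since $\hat A=\Pi_E\hat A\Pi_E$, we may replace $r$ by $\Pi_Er$ and $P$ by its compression to $E$, which is admissible. So we work in $E$. We treat a system with $M$; a system with $M^T$ is symmetric.

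Let $\Pi$ and $\Pi'$ project onto the orthogonal complements of the earlier solutions $x$ of systems with $M$ and with $M^T$, respectively. The earlier answers determine $\hat A-\Pi'\hat A\Pi$. By spending one round on each earlier solution, the explorer also knows $A-\Pi'A\Pi$. It therefore knows their difference
$$\Delta=\delta(\Xi-\Pi'\Xi\Pi).$$
Put $A_1=A+\Delta$, so that $\hat A=A_1+\delta\Pi'\Xi\Pi$. The simulation is abandoned if the answers are inconsistent or $\|\Delta\|>\mu/2$. For the true answers this has probability $o(1)$, by Lemma 3.1(b). Otherwise $R_1=(I-A_1P)^{-1}$ has norm at most $C/\mu$, as in the proof of Lemma 5.2.

*The exact answer is almost Gaussian.* Assume inductively that, given the stages, $O$ and the past, the block $\Pi'\Xi\Pi$ is standard Gaussian. Let $(x_1,s_1)$ solve (6.1) with $A_1$ in place of $\hat A$. If $\Pi x_1=0$, the answer is $s_1$ and the block is unchanged.

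Otherwise put $u=\Pi x_1/\|\Pi x_1\|$. For a standard Gaussian block $\Xi_0$, define
$$h=\Xi_0u,\qquad s=s_1+\delta\|\Pi x_1\|R_1h,\qquad x=r+Ps . \tag{6.2}$$
Let $V$ be the plane rotation taking $\Pi x/\|\Pi x\|$ to $u$, and set
$$\Phi(\Xi_0)=\Xi_0\Big(I-uu^T+\frac{\|\Pi x_1\|}{\|\Pi x\|}uu^T\Big)V .$$
On the ball $\|\Xi_0\|_F\le n^3$, the map $\Phi$ is within $\delta n^C$ of the identity in the $C^1$ norm. By change of variables, the law of $\Phi(\Xi_0)$ is within $\delta n^C$ of the standard Gaussian law in total variation. At this cost we may replace $\Pi'\Xi\Pi$ by $\Phi(\Xi_0)$.

Since $\Phi(\Xi_0)x=\|\Pi x_1\|h$, the exact answer is then (6.2). On the orthogonal complement of $\Pi x$ in the range of $\Pi$, the block $\Phi(\Xi_0)$ is standard Gaussian and independent of $h$. This maintains the induction hypothesis.

*Sampling the answer.* The explorer takes the map $A_2$ of least Frobenius norm that agrees with the earlier answers and satisfies
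$$\|A_2\|\le3,\qquad\langle\xi,A_2\xi\rangle\le(1-\mu/2)\|\xi\|^2\quad\text{for all }\xi .$$
Such maps exist, since $A_1$ is one. It solves (6.1) exactly for $A_2$ and obtains $(x_2,s_2)$. Because $A_1-A_2=\Pi'(A_1-A_2)\Pi$,
$$s_1-s_2=R_1(A_1-A_2)\Pi x_2 . \tag{6.3}$$
This identity and its counterpart with the indices exchanged show that $\alpha=\|\Pi x_2\|$ and $\|\Pi x_1\|$ agree within a factor $n^C$. If $\alpha=0$, the explorer returns $s_2$.

Otherwise it draws $h$. To apply $R_1$ to a vector $b$, it solves $\xi=Pb+PA_1\xi$ and forms $b+A_1\xi$. By (6.2) and (6.3), two applications of Lemma 5.2 with $\eta=\delta^3$ and a bounded number of further rounds give $\tilde s$ with
$$\|\tilde s-s\|\le\delta^3n^C\alpha .$$

The vector $s$ in (6.2) is Gaussian on the affine space
$$\{s:(I-\Pi')(s-A_2(r+Ps))=0\},$$
which the explorer knows. Its standard deviation in every direction of that space is at least $\delta\alpha n^{-C}$. The explorer projects $\tilde s$ onto the space, adds isotropic Gaussian noise of standard deviation $\delta^2\alpha$ within it, and returns the result.

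Once the noise is added, replacing the projection of $\tilde s$ by $s$ changes the law by at most $\delta n^C$. Removing the noise from $s$ changes it by at most $\delta n^C$ again. For large $C_0$, these errors sum to $o(1)$ over all systems. Each system costs $O(\log n)$ rounds. $\square$

**Theorem 6.1** *There are absolute constants $c>0$ and $N_*$ with the following property. For all $N,\kappa\ge N_*$ there is a probability distribution on $\mathcal P(N,\kappa)$ under which every randomized Newton–type method that uses at most*
$$c\min\Big\{\frac\kappa{\log\kappa},\ \frac{\sqrt N}{\log^2N}\Big\}$$
*Newton systems returns a point $\hat x$ with $\|\hat x-x^*\|>\frac12\|x^*\|$ with probability at least $0.9$.*

**Proof.** Let $n\le N$ be the largest integer with $80T\le\kappa$. Either $n=N$, or $T\ge c\kappa$ and $\log n\le C\log\kappa$. In both cases, if $c$ is small enough, the stated number of systems is within the limit of Lemma 6.1.

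Simulate the method on the problem (3.3), and spend one more round on $\Pi_E\hat x$. Then $\Pi_E\hat x\in H$ and $\tau\le T/2+1$. Let $X$ be the span of the $\bar y_t,\bar z_t$ with $t>T/2+1$. By (5.2) and (5.4), with probability $1-o(1)$,
$$\|\Pi_X\hat x\|\le C\sqrt{T/n}\,\|\hat x\| .$$
By Lemma 6.1, the same holds for the true output.

Since $\rho^T\ge0.9$, Lemma 3.1(c) gives
$$\|x^*\|\le(1+o(1))\sqrt T,\qquad\|\Pi_Xx^*\|\ge\big(0.9/\sqrt2-o(1)\big)\sqrt T .$$
Suppose that $\|\hat x-x^*\|\le\frac12\|x^*\|$. Then $\|\hat x\|\le2\sqrt T$, and so
$$\|\hat x-x^*\|\ge\|\Pi_X(x^*-\hat x)\|\ge(0.63-o(1))\sqrt T>\tfrac12\|x^*\|,$$
a contradiction. Thus the method fails with probability $1-o(1)$. Finally, condition the distribution on the event in Lemma 3.1(b), so that it is supported on $\mathcal P(N,\kappa)$. $\square$

**Remark 6.1.** Theorems 2.1 and 6.1 give (1.2). For $\kappa\le\sqrt N$, Newton systems save at most logarithmic factors in the worst case over the extragradient method, which solves none. For $\kappa\ge\sqrt N$, the exponent $1/2$ in the interior point bound cannot be lowered within this class of methods, even with randomization.

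**Remark 6.2.** By Remark 2.1, Theorem 6.1 applies to the Newton, quasi–Newton, projection and contraction, and safeguarded Newton schemes described in [3], when they are run on the semidefinite cone with generalized Jacobians of $\Pi_S$. It also applies to every rule for switching among them. It is consistent with local superlinear convergence, which concerns a neighborhood of the solution that these methods must first reach.

The theorem is a black-box bound, and it does not apply to methods that read the entries of $M$ without charge. It also does not cover a single system containing both $M$ and $M^T$, such as a Levenberg–Marquardt equation or the generalized Hessian equation of the D-gap function in [3, Section 3]. Our hard maps $M$ are neither symmetric nor skew-symmetric, so we claim no bound for those subclasses, or for linear semidefinite programs. The proof depends on the many degrees of freedom in a rank-one matrix and does not give the corresponding randomized bound for the nonnegative orthant.
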